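# A Short Proof of Superlinear Convergence for a Corrected General Projection Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Zhang (2006) state that their projection gradient method for linearly constrained optimization converges superlinearly. A convex quadratic example shows that this is false as printed. We prove the full conclusion after one quantity in the multiplier update is replaced. We also prove it for the unchanged method, provided that the search directions tend to zero along some subsequence converging to the solution. The other hypotheses are the original ones: independent active constraints, bounded iterates, convergent matrices, second-order sufficiency with strict complementarity and a projected Dennis-Moré condition. The objective is taken to be $C^2$ and the matrices uniformly positive definite, and neither reading can be dropped. The proof is self-contained and needs no global convergence theorem.

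**Key words:** Linear constraints, conjugate projection, working set, unit step, superlinear convergence

## INTRODUCTION

This note concerns the problem

$$\min f_0(x)\quad\text{s.t.}\quad x\in X,\tag{1}$$

where

$$X=\{x\in R^n\mid f_j(x)\le 0,\ j\in I;\ f_j(x)=0,\ j\in E\},\qquad f_j(x)=a_j^Tx-b_j.$$

The sets $I$ and $E$ partition $\{1,\dots,m\}$, and $I(x)=\{j\in I\mid f_j(x)=0\}$.

The gradient projection method of Rosen (1960) has variable metric versions due to Shi (1996), Zhang and Wang (1999) and Wang *et al.* (2005). For their own version, Zhu and Zhang (2006, Theorem 3) assert that the iterates themselves converge superlinearly. Their argument passes through constancy of the penalty parameter, global convergence, convergence of the whole sequence, identification of the active set and acceptance of the unit step, and only then reaches the rate. Several of these stages are referred to Zhu *et al.* (2003), Zhu (2005) and Panier and Tits (1987). We know of no other proof.

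That theorem cannot be proved exactly as printed. An inactive constraint may remain in the working set forever, and the rate may then be only linear (Example 1). Theorem 1 below recovers the conclusion, with no added hypothesis, when $\|d_0^k\|$ in the multiplier update is replaced by the predicted decrease $\rho_k$. For the unchanged method, it gives a necessary and sufficient condition for the active set to be identified and the iterates to converge superlinearly with unit steps.

The proof reverses the order of the original argument. We obtain the rate first, along a subsequence on which the working set is correct. The rate yields the unit step, and the next working set is again correct, so induction finishes the proof. Nothing is needed about monotonicity of the merit function, lower bounds for step sizes or constancy of the penalty parameter.

Several ingredients are known. The rate estimate is the sufficiency part of the criterion of Dennis and Moré (1974), in the constrained form of Boggs *et al.* (1982). Stoer and Tapia (1987) gave a short derivation of that form, and for linear constraints it reduces to one inner product. Deducing the unit step from the rate follows Facchinei (1995); see also Dennis and Moré (1977). Induction from one accumulation point is a familiar device for globalized Newton methods (Izmailov and Solodov, 2014). Lemma 2 is in the spirit of Burke and Moré (1988). Identity (10) and the vector $\tilde u^k$ come from Zhu and Zhang (2006). Everything that is used is proved below.

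## DESCRIPTION OF ALGORITHM

The hypotheses are numbered as in Zhu and Zhang (2006).

**H 1:** $X\ne\emptyset$ and $f_0$ is of class $C^2$.

**H 2:** At each $x\in X$, the vectors $a_j$, $j\in I(x)\cup E$, are linearly independent.

Take an iterate $x^k$, a symmetric positive definite matrix $B_k$ and a working set $L_k\supseteq E$. Write $g^k=\nabla f_0(x^k)$, $A_k=(a_j,\ j\in L_k)$, $F(x)=(f_j(x),\ j\in L_k)$ and

$$Q_k=(A_k^TB_k^{-1}A_k)^{-1}A_k^TB_k^{-1},\qquad \pi^k=-Q_kg^k,\qquad r^k=g^k+A_k\pi^k.\tag{2}$$

Multiplier vectors are identified with their extensions by zero to $R^m$. For $j\in L_k$, put $V_j^k=\pi_j^k$ if $j\in I$ and $\pi_j^k\le0$, and $V_j^k=-f_j(x^k)$ otherwise. With $\mathbf 1=(1,\dots,1)^T$, the directions are

$$d_0^k=-B_k^{-1}r^k+Q_k^TV^k,\qquad d^k=d_0^k-Q_k^T\left(\|d_0^k\|^\tau\mathbf 1+F(x^k+d_0^k)\right).\tag{3}$$

By (2), $Q_kA_k$ is the identity and $A_k^TB_k^{-1}r^k=0$. Substitution gives

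$$A_k^Td_0^k=V^k,\qquad g^k+B_kd_0^k\in\operatorname{range}A_k.\tag{4}$$

The merit function is $G_c(x)=f_0(x)+c\sum_{j\in E}|f_j(x)|$. Since $a_j^Td_0^k=-f_j(x^k)$ for $j\in E$, the derivative of $G_{c_k}$ at $x^k$ along $d_0^k$ is $-\rho_k$, where

$$\rho_k=p_k-(g^k)^Td_0^k,\qquad p_k=c_k\sum_{j\in E}|f_j(x^k)|=c_k\sum_{j\in E}|a_j^Td_0^k|.\tag{5}$$

In this notation, and with evident misprints removed, the method of Zhu and Zhang reads as follows. An empty determinant is 1 and an empty maximum is 0.

**Algorithm A**

**Step 0:** Choose $x^1\in X$, $B_1$, $\alpha\in(0,1/2)$, $\sigma_0,\varepsilon,\xi,\nu\in(0,1)$, $\delta>2$, $\tau\in(2,3)$, $c_0,c_\varepsilon>0$ and $0<\mu_j^1<\bar\mu$ for all $j$. Start with $k=1$.

**Steps 1-3:** Let $\sigma_k$ be the first $\sigma$ in $\sigma_0,\sigma_0/2,\sigma_0/4,\dots$ for which the vectors $a_j$ indexed by

$$L_k(\sigma)=\{j\in I\mid-\sigma|\mu_j^k|\le f_j(x^k)\le0\}\cup E$$

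have Gram determinant at least $\sigma$. Put $L_k=L_k(\sigma_k)$.

**Step 4:** Put $c_k=\max\{c_{k-1},\ c_\varepsilon+\max_{j\in E}|\pi_j^k|\}$.

**Step 5:** Stop if $d_0^k=0$. Otherwise go to Step 6 or Step 7 according as the following test holds or fails:

$$\rho_k\ge\xi\max\{\|d_0^k\|^\delta,\|d^k\|^\delta\}.\tag{6}$$

**Step 6:** Look for the first $\lambda\ge\varepsilon$ in $1,1/2,1/4,\dots$ with

$$G_{c_k}(x^k+\lambda d^k)\le G_{c_k}(x^k)-\alpha\lambda\rho_k,\qquad f_j(x^k+\lambda d^k)\le0,\ j\in I.\tag{7}$$

If there is one, put $x^{k+1}=x^k+\lambda d^k$ and skip Step 7.

**Step 7:** With $q^k=\rho_kd_0^k$, put $x^{k+1}=x^k+\beta q^k$ for the first $\beta$ in $1,1/2,1/4,\dots$ with

$$G_{c_k}(x^k+\beta q^k)\le G_{c_k}(x^k)-\nu\beta\rho_k^2,\qquad f_j(x^k+\beta q^k)\le0,\ j\in I.\tag{8}$$

**Step 8:** Choose $B_{k+1}$. With $\theta_k=\|d_0^k\|$, put

$$\mu_j^{k+1}=\min\{\max\{\pi_j^k,\theta_k\},\bar\mu\},\qquad j=1,\dots,m.\tag{9}$$

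Increase $k$ by one and return to Step 1.

**Algorithm A′** is the same, except that $\theta_k=\rho_k$ in Step 8.

In both algorithms, every iterate satisfies the inequality constraints.

## CONVERGENCE OF ALGORITHM

Let either algorithm generate an infinite sequence, and assume the following.

**H 3:** $\{x^k\}$ is bounded, and there is $\gamma>0$ with $d^TB_kd\ge\gamma\|d\|^2$ for all $k$ and $d$.

**H 4:** $x^*$ is an accumulation point of $\{x^k\}$.

**H 5:** $\{B_k\}$ converges. (Only its boundedness will be used.)

Put $J=I(x^*)\cup E$, $g^*=\nabla f_0(x^*)$ and $W=\nabla^2f_0(x^*)$.

**H 6:** $x^*$ is a K-T point with multiplier $u^*$, at which strict complementarity and second-order sufficiency hold. Explicitly, $x^*\in X$, $g^*+\sum_ju_j^*a_j=0$, $u_j^*>0$ on $I(x^*)$, $u_j^*=0$ off $J$, and $z^TWz>0$ for each $z\neq0$ orthogonal to all $a_j$, $j\in J$.

The original H 1 and H 3 say only "twice differentiable" and "positive definite". Remark 2 shows that they have to be read as above.

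From (2), (3) and $A_k^TB_k^{-1}r^k=0$ we get $-(g^k)^Td_0^k=(r^k)^TB_k^{-1}r^k+(\pi^k)^TV^k$. Hence

$$\rho_k=(r^k)^TB_k^{-1}r^k+\sum_{j\in I,\ \pi_j^k>0}\pi_j^k|f_j(x^k)|+\sum_{j\in I,\ \pi_j^k\le0}(\pi_j^k)^2+\sum_{j\in E}\left(c_k|f_j(x^k)|-\pi_j^kf_j(x^k)\right),\tag{10}$$

and every term is nonnegative.

Below, $K$ denotes an infinite set of indices. We call $K$ **regular** if $x^k\to x^*$ on $K$ and $L_k=J$ for all large $k\in K$.

**Lemma 1:**

(i) $Q_k$, $\pi^k$, $c_k$ and $d_0^k$ are bounded, and $\rho_k=O(\theta_k)$.

(ii) If $\rho_k\to0$ on $K$, then $x^{k+1}-x^k\to0$ on $K$.

(iii) If $x^k\to x^*$ on $K$, then $\inf_K\sigma_k>0$.

**Proof:** (i) There are finitely many possible matrices $A_k$, each of full column rank. The bounds therefore follow from H 3 and H 5, and (5) gives $\rho_k=O(\|d_0^k\|)$.

(ii) The step has length at most $(\rho_k/\xi)^{1/\delta}$ in Step 6 and at most $\rho_k\|d_0^k\|$ in Step 7.

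(iii) Fix $\sigma=2^{-i}\sigma_0$ so small that $\sigma\bar\mu<|f_j(x^*)|$ for $j\notin J$ and every subfamily of $(a_j,\ j\in J)$ has Gram determinant at least $\sigma$. This is possible by H 2. For large $k\in K$ we have $L_k(\sigma)\subseteq J$, so $\sigma_k\ge\sigma$. ∎

**Lemma 2:** If $x^k\to x^*$ on $K$, then the following are equivalent on $K$: (i) $J\subseteq L_k$ for large $k$; (ii) $\pi^k\to u^*$; (iii) $\rho_k\to0$.

**Proof:** Under (i) we have $g^*=-A_ku^*$, so $\pi^k-u^*=-Q_k(g^k-g^*)\to0$. Conversely, (ii) implies (i) because $u_j^*>0$ on $I(x^*)$, whereas $\pi_j^k=0$ off $L_k$.

Under (ii), each term of (10) tends to zero by the K-T conditions. Under (iii), each term tends to zero because all are nonnegative. Then $r^k\to0$. Also $\pi_j^k\to0$ for $j\notin J$, since $f_j(x^*)\ne0$ there. Thus $\sum_{j\in J}(\pi_j^k-u_j^*)a_j\to0$, and H 2 gives (ii). ∎

**Lemma 3:**

(i) There is a set $K$ on which $x^k\to x^*$ and $\rho_k\to0$.

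(ii) If $x^k\to x^*$ and $\theta_k\to0$ on $K$, then $K+1$ is regular.

**Proof:** (i) Let $x^k\to x^*$ on $K$. If $\rho_{k-1}\to0$ on an infinite subset $K'\subseteq K$, then $K'-1$ serves, by Lemma 1(ii). Otherwise $\theta_{k-1}$, and hence every $\mu_j^k$, stays away from zero for large $k\in K$. So does $\sigma_k$. Therefore $J\subseteq L_k$ for large $k\in K$, and $K$ serves, by Lemma 2.

(ii) Lemmas 1 and 2 give $\rho_k\to0$, $x^{k+1}\to x^*$ and $\pi^k\to u^*$ on $K$. By (9), $\mu_j^{k+1}$ has a positive limit for $j\in I(x^*)$ and tends to zero for $j\notin J$. Since $\sigma_{k+1}\le\sigma_0$ stays away from zero, $L_{k+1}=J$ for large $k\in K$. ∎

The last hypothesis enters only in the next lemma.

**H 7:** $\|\tilde P_k(B_k-\nabla^2f_0(x^k))d_0^k\|=o(\|d_0^k\|)$, where $\tilde P_k$ is the orthogonal projector onto $\ker A_k^T$.

**Lemma 4:** On a regular set $K$, we have $d_0^k\to0$, Step 6 accepts $\lambda=1$ for large $k$, and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.

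**Proof:** Let $k\in K$ be large, so that $A_k=A=(a_j,\ j\in J)$. Abbreviate $e=x^k-x^*$, $d_0=d_0^k$ and $z=e+d_0$. By Lemma 2, $\pi^k\to u^*$, so $V^k=-F(x^k)$. Thus (4) gives

$$A^Tz=F(x^k+d_0)=0,\qquad g^k+B_kd_0=-A\tilde u^k$$

for some vector $\tilde u^k$.

*The rate.* The vector $z=\tilde P_kz$ is orthogonal to $g^*$ and to $g^k+B_kd_0$. Hence, by H 1 and H 7,

$$z^TWz=z^T(We-g^k+g^*)+z^T\tilde P_k(W-B_k)d_0=\|z\|\,o(\|e\|+\|d_0\|).$$

Since $W$ is positive definite on $\ker A^T$ and $\|d_0\|\le\|e\|+\|z\|$, we get $z=o(\|e\|)$. In view of (3),

$$\|d_0\|\sim\|e\|\to0,\qquad d^k=d_0+o(\|d_0\|^2),\qquad x^k+d^k-x^*=o(\|e\|).\tag{11}$$

It remains to verify (6), and (7) with $\lambda=1$.

*Test (6).* We have $A\tilde u^k\to-g^*=Au^*$, so $\tilde u^k\to u^*$. Let $u$ be either $u^*$ or $\tilde u^k$. Then $u_j>0$ on $I(x^*)$, and $|u_j|\le|\pi_j^k|+c_\varepsilon\le c_k$ on $E$. Therefore $-(Au)^Td_0=u^TF(x^k)\le p_k$. The two choices of $u$ give

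$$(g^*)^Td_0\le p_k,\qquad \rho_k\ge d_0^TB_kd_0\ge\gamma\|d_0\|^2.\tag{12}$$

As $\delta>2$, (6) follows from (11) and (12).

*Test (7).* We have $F(x^k+d^k)=-\|d_0\|^\tau\mathbf 1$, and the constraints outside $J$ hold strictly near $x^*$. So $x^k+d^k$ satisfies all the inequalities, and its penalty term is $o(\|d_0\|^2)$. Moreover $Wd_0=Wz-We=g^*-g^k+o(\|d_0\|)$. Taylor's formula, (11) and (12) now yield

$$\begin{aligned}G_{c_k}(x^k+d^k)-G_{c_k}(x^k)&=(g^k)^Td_0+\tfrac12d_0^TWd_0-p_k+o(\|d_0\|^2)\\&=-\tfrac12\rho_k+\tfrac12\left((g^*)^Td_0-p_k\right)+o(\|d_0\|^2)\\&\le-\tfrac12\rho_k+o(\rho_k).\end{aligned}$$

Since $\alpha<1/2$, the unit step is accepted. ∎

**Theorem 1:** Assume H 1-H 7, and let the infinite sequence $\{x^k\}$ be generated by

(a) Algorithm A′; or

(b) Algorithm A, where $(x^*,0)$ is an accumulation point of $\{(x^k,d_0^k)\}$; or

(c) Algorithm A, where $\sigma_0\bar\mu<|f_j(x^*)|$ for all $j\notin J$.

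Then $x^k\to x^*$. For all large $k$, $L_k=J$ and Step 6 accepts $\lambda=1$. Furthermore,

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

For Algorithm A, the condition in (b) is also necessary for these conclusions to hold together.

**Proof:** A regular set exists. In case (a) this follows from the two parts of Lemma 3, and in case (b) from its second part. In case (c), take $K$ from Lemma 3(i). For large $k\in K$, Lemma 2 gives $J\subseteq L_k$, and $\sigma_k\mu_j^k\le\sigma_0\bar\mu$ gives $L_k\subseteq J$.

By Lemmas 4 and 3(ii), all large indices of any regular set satisfy

$$L_{k+1}=J,\qquad\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.\tag{13}$$

Consequently there are $k_0$ and $\eta>0$ such that (13) holds whenever

$$k\ge k_0,\qquad L_k=J,\qquad\|x^k-x^*\|\le\eta.\tag{14}$$

Otherwise we could pick $k_1<k_2<\cdots$ violating (13), with $L_{k_i}=J$ and $\|x^{k_i}-x^*\|\le1/i$, and these indices would form a regular set.

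Since a regular set exists, some index satisfies (14). By (13) and induction, so do all later indices, and $x^k\to x^*$. Thus the set of all indices is regular, and Lemma 4 gives the remaining conclusions.

Conversely, the conclusions make the set of all indices regular, so $d_0^k\to0$ by Lemma 4. ∎

This completes the proof. The rest of the section examines the hypotheses.

**Example 1:** For every choice of the scalar parameters in Step 0, Algorithm A can satisfy H 1-H 7 and converge only linearly. Choose $h>0$ with $2h\le\sigma_0\mu_1^1$ and $4h^2\le1-\nu$, and consider

$$\min\ \tfrac12x_1^2+\tfrac12(x_2-x_1/\sigma_0)^2\quad\text{s.t.}\quad x_1-h\le0.$$

The solution is $x^*=0$, where the constraint is inactive. Take $B_k=W$, the exact Hessian, and put $v=(1,1/\sigma_0)^T$. Then $Wv=a_1=(1,0)^T$ and $\sigma_0\|v\|\ge1$. Start at $x^1=-s_1v$ with $0<s_1<\xi h^{\delta-1}$, so that $s_1<h$.

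Suppose that

$$x^k=-s_kv,\qquad0<s_k\le s_1,\qquad h+s_k\le\sigma_0\mu_1^k,\tag{15}$$

as is true for $k=1$. Then $L_k=\{1\}$, $Q_k=v^T$, $g^k=-s_ka_1$, $\pi^k=s_k>0$ and $r^k=0$. Hence

$$d_0^k=(h+s_k)v,\qquad\rho_k=s_k(h+s_k)<\xi\|d_0^k\|^\delta,$$

and Step 7 is used. Put $t=(h+s_k)^2\le1-\nu$. The point $x^k+q^k=-(1-t)s_kv$ is feasible and lowers $f_0$ by $(1-t/2)\rho_k^2\ge\nu\rho_k^2$. So $\beta=1$ and $s_{k+1}=(1-t)s_k$. Also

$$\sigma_0\mu_1^{k+1}\ge\min\{\sigma_0\|d_0^k\|,\sigma_0\bar\mu\}\ge\min\{h+s_k,2h\}\ge h+s_{k+1},$$

so (15) persists. It follows that $x^k\to0$ and that H 1-H 7 hold, yet

$$\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=1-(h+s_k)^2\to1-h^2>0.$$

This contradicts Lemmas 3 and 6 and Theorem 3 of Zhu and Zhang (2006). The cause is the jump of $V_j^k$ at $\pi_j^k=0$ when $f_j(x^k)<0$, which allows $\rho_k\to0$ without $d_0^k\to0$.

**Remark 1:** Zhu and Zhang also define a multiplier function, a continuous map $\mu$ with $\mu(x^*)=u^*$, although their Step 8 does not use it. If (9) is replaced by $\mu^{k+1}=\mu(x^{k+1})$, the conclusions of Theorem 1 hold under H 1-H 7 alone. Indeed, Lemma 1(iii), with $\bar\mu$ a bound for all $|\mu_j^k|$, then shows that every $K$ on which $x^k\to x^*$ is regular. This fact takes the place of Lemma 3.

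**Remark 2:** The weaker readings of H 1 and H 3 fail for both algorithms, even with the correct working set.

For H 1, take one variable, no constraints and $f_0'(x)=x-\frac{x^2}{2\pi}\sin\frac{2\pi}{x}$ with $f_0'(0)=0$. Then $f_0''(0)=1$, while $f_0'(x)=x$ and $f_0''(x)=2$ at $x=2^{-i}$. With $B_k=2$ and $x^1=2^{-i}$ small, H 7 holds and $x^{k+1}=x^k/2$.

For H 3, minimize $-x_1+x_2^2/2$ subject to $x_1\le0$. At $x^k=(-s,y)^T$, with $s$ small and $0<y\le s^5$, let $\omega\in(0,s^4)$ solve $y(1-5\omega^2)=\omega s$. Take the positive definite matrix

$$B_k=\begin{pmatrix}2&-\omega\\-\omega&\omega^2\end{pmatrix}.$$

With $L_k=\{1\}$ we find $Q_k=(1,1/\omega)$, $\pi^k=1-O(s)$, $d_0^k=(s,-5y)^T$ and $\rho_k=s+5y^2$. Since $\|d^k\|\ge s^{\tau-4}$, test (6) fails. Step 7 accepts $\beta=1$ and replaces $(s,y)$ by $((1-\rho_k)s,(1-5\rho_k)y)$. This preserves $0<y\le s^5$ and the working set. The matrices converge, and the left side of H 7 is $4y=o(s)$, but $x^k\to0$ sublinearly.

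**Remark 3:** Assume only H 1-H 3 and H 5. For Algorithm A′, as for Algorithm A, every accumulation point $\bar x\in X$ is a K-T point. By (10) and the boundedness of $\pi^k$, it suffices to find a subsequence with $x^k\to\bar x$ and $\rho_k\to0$.

Suppose there is none, and let $x^k\to\bar x$ on $K$. Then $\liminf_K\rho_k>0$, and the argument for Lemma 3(i) gives $I(\bar x)\subseteq L_k$ for large $k\in K$. For $0\le t\le1$ and $j\in I(\bar x)$ we thus have $f_j(x^k+td_0^k)=f_j(x^k)+tV_j^k\le0$, while the other inequalities are strict at $\bar x$. Also, uniformly in $k$,

$$G_{c_k}(x^k+td_0^k)=G_{c_k}(x^k)-t\rho_k+O(t^2).$$

So the step sizes of Step 7, like those of Step 6, stay away from zero on $K$, and each large $k\in K$ lowers $G_{c_k}$ by at least a fixed positive amount. No step raises $G_{c_k}$, and the updates of the bounded monotone sequence $c_k$ add only a finite total. Hence $G_{c_k}(x^k)\to-\infty$, contrary to H 3.
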